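\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\artanh}{artanh}

\title{Many-body Hebbian networks of \emph{finite order}:\\ optimal capacity and basins of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The many-body couplings of the relativistic Hopfield network are products of entries of the Hebb matrix $J$. We determine how much couplings of this kind can achieve, for $P\sim\alpha N$ independent unbiased binary patterns and $N\to\infty$.

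Among all recall rules that are polynomials of bounded degree in $J$, we find the least mean-square error at every load and for every quality of a randomly corrupted cue. We do so both with and without the requirement that the output forget the noise in the cue, as an attractor does. A scalar recursion gives both optima, and a pairwise dynamics reaches them. From good enough cues, error-free recall is possible if and only if $\alpha\le1$. Attractor retrieval is possible if and only if $\alpha\le\alpha^*$, an explicit constant whose numerical value is about $1.0725$. Neither threshold moves if the degree may grow like $N^{1/40}$.

Among all cost functions of fixed degree $D$ in $J$, with any dependence on the neurons, the largest expected fraction of neurons that are stable in a stored pattern tends to $\Phi(\sqrt{\alpha^{-1}+\dots+\alpha^{-D}})$, where $\Phi$ is the normal distribution function. A two-body cost function attains it.
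\end{abstract}

\section{Introduction: a glance at many-body Hebbian networks}

The Hopfield network \cite{Hopfield} is predicted to lose its memories at about $0.138$ patterns per neuron \cite{AGS}. Many proposals for doing better keep Hebb's learning rule and change the way in which the Hebb matrix is read. The projection rule \cite{KS} and the unlearning and dreaming networks \cite{DYD,FAB} replace the matrix by a function of it. The relativistic network \cite{BBF} multiplies its entries to form many-body couplings. Agliari, Barra and Notarnicola \cite{ABN} studied that network rigorously at low storage. Their motivation was that the extra couplings should hold more information and prune spurious states, and they left high storage open.

The equilibrium theory of individual models has advanced since then. The free energy of the Hopfield model is known at every load \cite{ABCHIM}, and the relativistic network has been studied at high storage by interpolation \cite{AABF}. Such results do not say how good the \emph{best} network built from products of Hebbian couplings can be. We answer this question for random binary patterns and networks of bounded degree in the Hebb matrix, and we show that the capacities are unchanged up to degree $N^{1/40}$. The capacity for attractor retrieval, in the sense of Definition~\ref{def:rule}, is
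\begin{equation}\label{eq:star}
\alpha^*=\max_{\gamma>0}\Big(1+\frac1\gamma\Big)\Big(1-(1+\gamma)\,\E\big[1-\tanh^2(\gamma+\sqrt\gamma\,z)\big]\Big),\qquad z\sim\mathcal N(0,1).
\end{equation}
Numerically $\alpha^*\approx1.0725$; no proof uses this evaluation. Replica-symmetric computations for unlearning and dreaming networks give capacities close to $1.07$ \cite{DYD,FAB}. If these predictions are accurate, those networks are nearly optimal in our class.

The closest rigorous result is that of Montanari and Wein \cite{MW}. They proved that approximate message passing is optimal among polynomials of bounded degree when a rank-one matrix is observed in independent Gaussian noise, and we follow their idea of reducing polynomials to trees. Here the noise is the cross-talk of the other patterns. Its entries are dependent and discrete, and no independent noise is added. For rotationally invariant noise, optimality within a class of iterative algorithms is proved in \cite{DLM}. Low-degree denoising of extensive-rank matrices is studied in \cite{Semerjian}, and their factorization in \cite{BCKO}.

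We borrow the expansion in hidden variables from \cite{SW}, the power counting of trees from \cite{BLM,JP}, and the inverse Ising expansion from \cite{SM}. The optimal dynamics is a message-passing iteration of a known type \cite{OCW,DLM}. The new results are the bounds valid for all polynomials of the Hebb matrix in the stated ranges of degree, and the characterization of attractors that leads to \eqref{eq:star}.

The rest of this section fixes the setting. Sec.~\ref{sec:limit} constructs the thermodynamic limit of a recall rule. Sec.~\ref{sec:self} derives the optimal errors and the capacities (Theorems~\ref{thm:recall} and~\ref{thm:capacity}). Sec.~\ref{sec:stab} treats cost functions (Theorem~\ref{thm:stab}), and Sec.~\ref{sec:end} discusses what remains open. Two lemmas are proved in the appendices.

\subsection{Hebbian cost functions in a nutshell}

Take $N$ neurons and patterns $\xi^0,\dots,\xi^P\in\{\pm1\}^N$ with independent uniform entries, where $P/N\to\alpha\in(0,\infty)$. The pattern to be retrieved is $\xi^0$, and we write $x_i=\xi^0_i$. The Hebb matrix is
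\[
J_{ij}=x_ix_j+W_{ij},\qquad W_{ij}=\sum_{\mu=1}^P\xi_i^\mu\xi_j^\mu .
\]
The Mattis overlaps of a configuration $\sigma$ satisfy $\mathbf m^2=\sigma^{\mathsf T}J\sigma/N^2$. The classical and relativistic cost functions are $-N\mathbf m^2/2$ and $-N\sqrt{1+\mathbf m^2}$. The $2D$-body term in the expansion of the latter has degree $D$ in $J$.

\begin{Definition}
A \emph{Hebbian cost function of order $D$} is a polynomial $H(J,\sigma)$ of degree at most $D$ in the entries of $J$, whose coefficients are arbitrary functions of $\sigma\in\{\pm1\}^N$. A neuron is \emph{stable} if flipping it in the configuration $\xi^0$ strictly increases $H$.
\end{Definition}

No symmetry, locality or normalization is assumed. Dense networks that store separate tensors $\sum_\mu\xi^\mu_{i_1}\cdots\xi^\mu_{i_p}$ \cite{KH} use more than $J$ and are not considered here.

\subsection{The retrieval setting}

A \emph{cue} of quality $m\in(0,1)$ is a vector $\sigma$ obtained by flipping each $x_i$ independently with probability $(1-m)/2$. Each neuron also has an independent uniform variable $\eta_i\in[0,1]$, which supplies thermal noise. We put $\tau_i=(\sigma_i,\eta_i)$ and $\omega_i=(x_i,\tau_i)$. For random vectors we use the scalar product $\langle F,G\rangle_N=N^{-1}\E\sum_iF_iG_i$ and its norm $\|\cdot\|_N$.

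\begin{Definition}\label{def:rule}
A \emph{recall rule of order $D$} is a sequence $F$ of vectors $F_N\in\mathbb R^N$ whose entries are polynomials of degree at most $D$ in $J$, with coefficients that are arbitrary measurable functions of $(\tau_1,\dots,\tau_N)$. Set
\[
\err(F)=\limsup_N\|F_N-\xi^0\|_N^2,\qquad
\var(F)=\limsup_N\big\|F_N-\E[F_N\mid\xi^0,\dots,\xi^P]\big\|_N^2 .
\]
The \emph{optimal error} and the \emph{optimal attractor error} are
\[
\mathcal E(\alpha,m)=\inf_F\err(F),\qquad
\mathcal E^{\rm att}(\alpha,m)=\lim_{\varepsilon\downarrow0}\ \inf\{\err(F):\var(F)\le\varepsilon\},
\]
where $F$ ranges over the rules of all finite orders.
\end{Definition}

A small $\var(F)$ means that two independent corruptions of a pattern lead to almost the same output. The rule $F=0$ has error $1$, and rules can be rescaled. Hence $\mathcal E^{\rm att}<1$ means that such an output can have a positive overlap with the pattern. We call this \emph{attractor retrieval}. The values of $m$ for which it holds describe the optimal basin of attraction.

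\subsection{The order parameter}

Let $\omega=(x,\tau)$, with $\tau=(\sigma,\eta)$, be a copy of $\omega_1$. Let $h=\gamma x+\sqrt\gamma\,z$ be a field with signal-to-noise ratio $\gamma\ge0$, where $z$ is an independent standard Gaussian. The variance of $x$ given $(h,\sigma)$ is $V=1-\tanh^2(h+\sigma\artanh m)$. For $m\in[0,1)$ put
\[
e_m(\gamma)=\E V,\qquad e_m(\infty)=0,\qquad \Psi_m(\gamma)=1+\gamma-(1+\gamma)^2e_m(\gamma).
\]
For finite $\gamma$ and $m>0$ we have $0<e_m<e_0$. The identity $e_m'=-\E V^2$ \cite{GWSV} and a direct integration give
\begin{equation}\label{eq:psi}
\Psi_m'(\gamma)=\E\big[(1-(1+\gamma)V)^2\big]\ge0,\qquad e_m(\gamma)\le\E\sqrt V=\sqrt{1-m^2}\,e^{-\gamma/2}.
\end{equation}
Thus $\Psi_0(\gamma)/\gamma$ tends to $0$ as $\gamma\to0$, and to $1$ from above as $\gamma\to\infty$. Its maximum is the number $\alpha^*$ in \eqref{eq:star}, and $1<\alpha^*<\infty$.

\begin{Definition}
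Let $\gamma_0=0$ and $\gamma_{t+1}=\Psi_m(\gamma_t)/\alpha$. This sequence increases to $\gamma_\infty$, the least solution of $\alpha\gamma=\Psi_m(\gamma)$, or to $\gamma_\infty=\infty$ if there is no solution. We set
\[
\gamma^\dagger=\sup\{\gamma\in[0,\infty):\ \gamma\le\gamma_\infty,\ \Psi_0(\gamma)\ge\alpha\gamma\}.
\]
\end{Definition}

Throughout, $K$ denotes constants that do not depend on $N$.

\section{The thermodynamic limit of a recall rule}\label{sec:limit}

We represent a sequence of vectors by a single random variable, which describes a typical neuron. We then find which random variables can arise from recall rules. We use standard facts on Wick products $\wick{\cdots}$, Wiener chaos and hypercontractivity \cite{Janson}.

\subsection{Trees and pairwise circuits}

Start from $\HH_0=L^2(\omega)$. At step $t$, adjoin independent Gaussians so as to extend an isonormal process $A$ to $\HH_t$, and put $\HH_{t+1}=L^2(\omega,A\HH_t)$. The closure of the union is a separable space
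\[
\HH=L^2(\omega,A\HH).
\]
The map $A:\HH\to\HH$ is an isometry, and its range is a centred Gaussian family independent of $\omega$.

\begin{Definition}
A \emph{tree} $T$ is a finite rooted tree with a bounded measurable label $\psi_v(\omega)$ at each vertex $v$. It has $|T|$ edges. If the root has label $\psi$ and its children carry the subtrees $T_1,\dots,T_k$, we identify $T$ with $\psi(\omega)\,\wick{AT_1\cdots AT_k}\in\HH$. Its finite-size version is the vector
\[
T_{N,i}=(NP)^{-|T|/2}\sum_{\phi,\mu}\ \prod_v\psi_v(\omega_{\phi(v)})\prod_{e=uv}\xi^{\mu(e)}_{\phi(u)}\xi^{\mu(e)}_{\phi(v)} .
\]
Here $\phi$ maps the vertices injectively to neurons and sends the root to $i$, while $\mu$ maps the edges injectively to $\{1,\dots,P\}$.
\end{Definition}

Trees span a dense subspace of $\HH$. By Wick's formula, $\langle T,T'\rangle$ is the sum, over root-preserving isomorphisms $\pi$, of $\prod_v\E[\psi_v\psi'_{\pi(v)}]$. We write $\HH^{\le D}$ for the closed span of the trees with at most $D$ edges. The adjoint of $A$ is given by $A^*T=\E[\psi]\,T_1$ if $k=1$, and $A^*T=0$ otherwise. The limit of $J/N$ will be the operator
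\[
\JJ u=\E[xu]\,x+(\sqrt\alpha+A)(\sqrt\alpha+A^*)u .
\]

\begin{Lemma}\label{lem:trees}
Let $T,T'$ be finite linear combinations of trees. Then $\E T_{N,i}=\E T$ and, with sitewise products,
\[
\|T_NT'_N-(TT')_N\|_N\to0,\qquad \|N^{-1}JT_N-(\JJ T)_N\|_N\to0 .
\]
The entries of $T_N$ have bounded moments of every order. So do those of any vector built from bounded functions of $\omega_i$ by a fixed number of sums, sitewise products and multiplications by $J/N$.
\end{Lemma}

The proof is in Appendix~A. In particular $\langle T_N,T'_N\rangle_N\to\langle T,T'\rangle$.

We say that $u_N\to u$ \emph{strongly} if $\limsup\|u_N-T_N\|_N\le\|u-T\|$ for all such $T$. A bounded sequence converges \emph{weakly} to $u$ if $\langle u_N,T_N\rangle_N\to\langle u,T\rangle$ for all trees. By a diagonal argument and the Riesz theorem, every bounded sequence has a weak limit $u$ along a subsequence, and $\|u\|\le\limsup\|u_N\|_N$.

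The vectors $x,Ax,A^2x,\dots$ are paths, and they are orthonormal. Define
\begin{equation}\label{eq:s}
s=\sum_{k\ge1}(-1)^{k-1}\alpha^{-k/2}A^{k-1}x,\qquad\lambda(v)=\langle s,v\rangle,\qquad Y_v=Av+\lambda(v)\,x .
\end{equation}
For $\alpha\le1$ the series is formal, but $\lambda$ is a finite sum on each $\HH^{\le D}$. For $\alpha>1$ we have $s\in\HH$. In both cases
\begin{equation}\label{eq:rec}
\sqrt\alpha\,\lambda(v)=\E[xv]-\lambda(A^*v).
\end{equation}
It follows that
\begin{equation}\label{eq:JY}
\JJ w=Y_v+\sqrt\alpha\,v\qquad\text{if }v=(\sqrt\alpha+A^*)w .
\end{equation}
So the $Y_v$ are the fields that a neuron can obtain from the Hebb matrix. We write $Y_{\mathcal U}$ for the family $(Y_v)_{v\in\mathcal U}$.

\begin{Definition}
A \emph{pairwise circuit} starts from bounded functions of $\tau_i$ and performs a fixed number of operations. Each operation is a multiplication by $J/N$, or a sitewise map $\varphi(\tau_i,u^1_i,\dots,u^k_i)$ of earlier vectors, where $\varphi$ is uniformly Lipschitz in $u$ and bounded at $u=0$.
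\end{Definition}

\begin{Proposition}\label{prop:circuit}
The output $u_N$ of a pairwise circuit converges strongly to the element of $\HH$ computed by the same operations, with $\JJ$ in place of $J/N$. For every $\varepsilon>0$ there is a recall rule $F$ of finite order with $\limsup\|u_N-F_N\|_N\le\varepsilon$.
\end{Proposition}

\begin{proof}
The operator norm of $J/N$ is bounded outside an event of exponentially small probability, and all the vectors involved are bounded by a power of $N$. Hence Lemma~\ref{lem:trees} shows that multiplication by $J/N$ preserves strong convergence.

For a Lipschitz map we may approximate the arguments by combinations of trees. These are polynomials in finitely many Gaussians $AS_a$, with coefficients depending on $\omega$. By Lemma~\ref{lem:trees}, the variables $(AS_a)_{N,i}$ converge to the $AS_a$ in all joint moments, and they are independent of $\omega_i$. Approximating the value of $\varphi$ in $L^2$ by a polynomial in the same Gaussians proves the first claim.

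Let $\mathcal P_0$ be the algebra of bounded functions of $\tau$, and let $\mathcal P_{t+1}$ be the algebra generated by $\mathcal P_0$ and $Y_{\mathcal P_t}$. We have $A^*\mathcal P_0=0$, and Gaussian integration by parts gives $A^*\mathcal P_{t+1}\subset\mathcal P_t$. So $\sqrt\alpha+A^*$ is a bijection of each $\mathcal P_t$. By \eqref{eq:JY}, $\mathcal P=\bigcup_t\mathcal P_t$ is the smallest $\JJ$-invariant algebra containing $\mathcal P_0$. By Lemma~\ref{lem:trees}, each of its elements is the strong limit of a rule of finite order.

The $Y_v$ have Gaussian tails, so the closure of $\mathcal P$ is $L^2(\tau,Y_{\mathcal P})$. This space is invariant under $\JJ$ and under Lipschitz maps. It therefore contains the limit of the circuit.
\end{proof}

\begin{Remark}
Our bounds therefore apply to any fixed number of parallel Glauber sweeps of the relativistic network at $\beta<\infty$. Its local field is asymptotically $(J\sigma/N-\alpha\sigma)_i/\sqrt{1+\mathbf m^2}$, and $\mathbf m^2$ tends to a constant at each step by strong convergence. The update $\operatorname{sign}(\tanh(\beta h_i)-U_i)$, with a fresh uniform $U_i\in[-1,1]$ extracted from $\eta_i$, is an $L^2$ limit of Lipschitz maps. The same applies to truncations of the relativistic series.
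\end{Remark}

\subsection{The Gaussian image of a polynomial}

A general rule may have large coefficients that almost cancel, so Lemma~\ref{lem:trees} does not apply to it. We control it through its Fourier coefficients in the patterns.

Let $e$ range over unordered pairs of neurons. For a uniform $\xi\in\{\pm1\}^N$ write $\xi_S=\prod_{i\in S}\xi_i$, and consider the Ising correlations
\[
C_S(\theta)=\frac{\E[\xi_S\exp\sum_e\theta_e\xi_e]}{\E\exp\sum_e\theta_e\xi_e}
\]
as power series in $\theta$. Substituting $\partial_e=\partial/\partial W_e$ for $\theta_e$ turns them into commuting operators on polynomials $f(W)$. For distinct indices $\mu_1,\dots,\mu_k$,
\begin{equation}\label{eq:fourier}
\E\big[f(W)\,\xi^{\mu_1}_{S_1}\cdots\xi^{\mu_k}_{S_k}\big]=\E\big[(C_{S_1}\cdots C_{S_k}f)(W)\big].
\end{equation}
This is clear for $f=\exp\sum_e\theta_eW_e$, and it follows for polynomials by differentiating at $\theta=0$.

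\begin{Definition}
Let $Z_e$ be independent standard Gaussians and $\nabla_e=\partial/\partial Z_e$. The \emph{Gaussian image} of a polynomial $f$ of degree at most $D$ is
\[
\tilde f=\sum_{k\le D}\frac{P^{k/2}}{k!}\sum_{e_1,\dots,e_k}\E\big[(C_{e_1}\cdots C_{e_k}f)(W)\big]\ \wick{Z_{e_1}\cdots Z_{e_k}} .
\]
\end{Definition}

From now on $D\le N^{1/40}$. Bessel's inequality, applied to the coefficients \eqref{eq:fourier} in which every $S_a$ is a pair, gives
\begin{equation}\label{eq:bessel}
\E\tilde f^2\le\big(1+O(D^2/P)\big)\,\E f(W)^2 .
\end{equation}
The image of $C_ef$ is $P^{-1/2}\nabla_e\tilde f$. The map $\theta\mapsto c=(C_e(\theta))_e$ has identity differential at $0$, so it has an inverse series $\theta(c)$. The image of $\partial_ef$ is then $\theta_e(\nabla/\sqrt P)\tilde f$. We view $c$ as a symmetric matrix with zero diagonal, and a monomial in $c$ as a multigraph without isolated vertices.

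\begin{Lemma}\label{lem:ising}
(a) We have $\theta_{ij}(c)=-((I+c)^{-1})_{ij}+\Sigma_{ij}(c)$. In each monomial of $\Sigma_{ij}$ the vertices $i,j$ have odd degree at least $3$, and all other vertices have even degree at least $4$. A monomial with $n$ edges has a coefficient of modulus at most $(Kn^4)^n$, where $K$ is an absolute constant.

(b) In each monomial of $C_S(\theta(c))$ the vertices of $S$ have odd degree, and all other vertices have even degree at least $4$.
\end{Lemma}

The proof is in Appendix~B. Changing $x_i$ shifts row $i$ of $J$, and the generator of this shift is $\mathcal D_i=\sum_{j\ne i}x_j\partial_{ij}$. Its image is $\mathsf a_i+\mathsf b_i$, where
\begin{equation}\label{eq:walks}
\mathsf a_i=\sum_{k\ge1}\frac{(-1)^{k-1}}{P^{k/2}}\sum_{j_1,\dots,j_k}x_{j_k}\nabla_{ij_1}\nabla_{j_1j_2}\cdots\nabla_{j_{k-1}j_k},\qquad
\mathsf b_i=\sum_{j\ne i}x_j\Sigma_{ij}(\nabla/\sqrt P).
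\end{equation}
The inner sum in $\mathsf a_i$ runs over walks on the complete graph that start at $i$ and end elsewhere.

On polynomials of degree at most $D$, with the Gaussian $L^2$ norm,
\begin{equation}\label{eq:b}
\|\mathsf b_i\|=o(N^{-1/2})\qquad\text{uniformly in $x$ and $i$.}
\end{equation}
To see this, recall that the adjoint of $\nabla_e$ is Wick multiplication by $Z_e$. Wick multiplication by an element of the $n$-th chaos, truncated at degree $D$, has norm at most $D^{n/2}$ times the norm of that element. By Lemma~\ref{lem:ising}, a monomial of $\mathsf b_i$ has $n\ge3$ edges and at most $(n-1)/2$ vertices other than $i$, and it determines $j$. There are at most $N^{(n-1)/2}n^{2n}$ such monomials. The corresponding Wick monomials are orthogonal and have squared norm at most $n!$. Hence
\[
\|\mathsf b_i\|\le\sum_{n=3}^D\big[(Kn^{11}D)^nN^{-(n+1)/2}\big]^{1/2}\le N^{-1/2}\sum_{n\ge3}\big(KD^{12}N^{-1/3}\big)^{n/2},
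\]
which proves \eqref{eq:b}.

\subsection{What a recall rule can know}

A rule sees the pattern only through the cue and through $J$. We now pass this fact to the limit.

\begin{Definition}
Call a vertex $v$ of a tree $T$ \emph{centred} if $\E[\psi_v\mid\tau]=0$. Let $T^{v,p}$ be obtained by multiplying $\psi_v$ by $(-x)^p$ and giving $v$ another $p$ children, each carrying the subtree $s$ of \eqref{eq:s}, expanded by linearity. Put $T^{[v]}=\sum_{p\ge0}T^{v,p}/p!$ and
\[
\LL_D=\{u\in\HH^{\le D}:\ \langle T^{[v]},u\rangle=0\text{ for all trees $T$ and centred vertices $v$}\},\qquad\LL_{-1}=\{0\}.
\]
Each of these scalar products is a finite sum. For $\alpha>1$ we define $\LL_\infty$ in the same way, with $\HH$ in place of $\HH^{\le D}$. In that case the series $T^{[v]}$ converges in $\HH$, by \eqref{eq:count} below.
\end{Definition}

\begin{Proposition}\label{prop:constraint}
Every weak limit of a recall rule of order $D$ lies in $\LL_D$. If $\alpha>1$, every weak limit of a rule whose order is at most $N^{1/40}$ lies in $\LL_\infty$.
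\end{Proposition}

\begin{proof}
For fixed $(\omega_j)_j$, regard the entry $F_o$ of $F_N$ as a polynomial in $W$, and let $\tilde F_o$ be its image. Put
\[
\tilde T_o=N^{-|T|/2}\sum_\phi\prod_v\psi_v(\omega_{\phi(v)})\prod_eZ_{\phi(e)},
\]
where $\phi$ is injective and sends the root to $o$. By \eqref{eq:fourier}, $\E[F_oT_{N,o}]$ equals $\E[\tilde F_o\tilde T_o]$ times a factor that depends only on $|T|$ and $P$ and tends to $1$. So weak limits can be computed from the images. In particular they lie in $\HH^{\le D}$ when $D$ is fixed.

Let $v$ be centred, and let $\tilde T_o^i$ be the part of $\tilde T_o$ with $\phi(v)=i$. The polynomial $e^{-x_i\mathcal D_i}F_o$ does not depend on $x_i$, because the shift removes $x_ix_j$ from every $J_{ij}$. Averaging first over $x_i$, given all the other variables, gives the exact identity
\[
\E\big[\tilde T_o^i\ e^{-x_i(\mathsf a_i+\mathsf b_i)}\tilde F_o\big]=0 .
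\]
Let $X_i$ be $e^{-x_i\mathsf a_i^*}\tilde T_o^i$ truncated at degree $D$. By \eqref{eq:b},
\begin{equation}\label{eq:almost}
\Big|\E\Big[\tilde F_o\sum_iX_i\Big]\Big|\le o(N^{-1/2})\,\|\tilde F_o\|\sum_i\|X_i\| .
\end{equation}

Expand $\sum_iX_i$. Apart from a factor $\pm1/p!$, each term attaches to $v$ a family of $p$ walks of given lengths. If their total length is $\ell$, the term is a sum of Wick monomials over maps of an enlarged tree with $n=|T|+\ell\le D$ edges. List the new vertices in a fixed order, and call one \emph{repeated} if its image is that of an earlier new vertex or of a vertex of $T$. We claim that the part with $q$ repeated vertices has squared norm at most
\begin{equation}\label{eq:count}
K_T\,(2|T|+p)!\,(N/P)^\ell\,(2n^4/N)^q .
\end{equation}

There are at most $(2n^2)^qN^{n-q}$ such maps, and each has a squared coefficient at most $K_TN^{-|T|}P^{-\ell}$. Fix one of them. In the squared norm it is counted once for every second map together with a bijection between the edges of the two images. Explore the second tree from the root. Each of its edges must be matched to an unused edge at the current neuron. If the neurons have degrees $d_j$ in the first image, there are at most $d_o!\prod_{j\ne o}(d_j-1)!$ choices. Without repetitions this is at most $(2|T|+p)!$, since new vertices have degree at most $2$. Each repetition raises one degree by at most $2$, so it multiplies the bound by at most $n^2$. This proves \eqref{eq:count}.

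If $v$ is not the root and its image $i$ is prescribed, the same bound holds with an extra factor $1/N$. If $v$ is the root, only $X_o$ is nonzero.

For fixed $D$ there are finitely many terms. For $\alpha>1$ the square roots of \eqref{eq:count}, divided by $p!$, have a majorant that is summable over $p$, $q$ and the lengths, uniformly for large $N$. In both cases $\sum_i\|X_i\|=O(N^{1/2})$, and the terms with $q\ge1$ have total norm $o(1)$. The terms with $q=0$ are the Gaussian versions of the terms of $T^{[v]}$, with $P/N$ in place of $\alpha$. Average \eqref{eq:almost} over $o$ and use \eqref{eq:bessel}. By dominated convergence, the weak limit $u$ satisfies $\langle T^{[v]},u\rangle=0$.
\end{proof}

\begin{Proposition}\label{prop:meas}
We have $\LL_D\subset L^2(\tau,Y_{\LL_{D-1}})$. If $\alpha>1$, also $\LL_\infty\subset L^2(\tau,Y_{\LL_\infty})$.
\end{Proposition}

\begin{proof}
Let $u\in\LL_D$ and $\mathcal U=\LL_{D-1}$, where $\infty-1=\infty$. The space $\mathcal U^\perp$ is the closed span of the trees with at least $D$ edges and of the $T^{[v]}$ truncated at $D-1$ edges. The constraints at vertices other than the root, together with $u\in\HH^{\le D}$, give
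\[
u\perp\psi(\omega)\,\wick{Aw\,AT_2\cdots AT_k}\qquad\text{for all }w\in\mathcal U^\perp .
\]
By the chaos decomposition, $u$ is a function $u(\omega,A)$ of $\omega$ and of the restriction of $A$ to $\mathcal U$.

Let $r\in\mathcal U$ represent $\lambda$ on $\mathcal U$. The constraint at the root says that $u$ is orthogonal to $\psi(\omega)$ times the Wick product of $Q$ with $\wick{e^{-xAr}}$. Here $\psi$ is any centred label and $Q$ is any polynomial in $A\mathcal U$. By the Cameron--Martin formula this reads
\[
\E\big[u(\omega,A-x\lambda)\,\psi(\omega)\,Q(A)\big]=0 .
\]
The shifted function lies in $L^{3/2}$, and polynomials are dense in the Gaussian space $L^3$. Hence $u(\omega,A-x\lambda)$ is a function of $(\tau,A)$ alone. Shifting back, $u$ is a function of $\tau$ and of $A+x\lambda=Y$.
\end{proof}

\section{Self-consistency, basins of attraction and capacity}\label{sec:self}

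For a closed subspace $\mathcal U$ on which $\lambda$ is bounded, let $\gamma(\mathcal U)$ be the squared norm of $\lambda$ on $\mathcal U$. This is the total signal-to-noise ratio of the fields $Y_{\mathcal U}$.

\begin{Lemma}\label{lem:step}
Let $\gamma=\gamma(\mathcal U)$ and $v\in L^2(\tau,Y_{\mathcal U})$. Then $A^*v\in\mathcal U$ and
\[
\|v-x\|^2\ge e_m(\gamma),\qquad\big(\E[xv]-\lambda(A^*v)\big)^2\le\Psi_m(\gamma)\,\|v\|^2 .
\]
If $v\in L^2(Y_{\mathcal U})$, the same holds with $m$ replaced by $0$.
\end{Lemma}

\begin{proof}
The variable $v$ is independent of $A\mathcal U^\perp$, so $A^*v\in\mathcal U$. Let $r\in\mathcal U$ represent $\lambda$, and put $h=Y_r=\gamma x+Ar$. The fields $Y_u$ with $u\in\mathcal U$ and $u\perp r$ are independent of $(\omega,h)$. So the variance of $x$ given $(\tau,Y_{\mathcal U})$ has mean $e_m(\gamma)$, which proves the first bound.

Next, $\E[xv]-\lambda(A^*v)=\E[(x-Ar)v]$. The variable $x-Ar=(1+\gamma)x-h$ has second moment $1+\gamma$ and mean conditional variance $(1+\gamma)^2e_m(\gamma)$. Its conditional mean therefore has second moment $\Psi_m(\gamma)$, and Cauchy--Schwarz gives the second bound. Omitting $\tau$ amounts to taking $m=0$.
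\end{proof}

Call a closed subspace $\VV$, equipped with a bounded functional $\lambda$, \emph{self-consistent} if $\VV\subset L^2(\tau,Y_\VV)$ and \eqref{eq:rec} holds on $\VV$. Lemma~\ref{lem:step} then gives $\alpha\gamma(\VV)\le\Psi_m(\gamma(\VV))$.

Let $\HH^\circ$ be the closed span of the trees whose labels depend on $x$ only, so that $\HH^\circ=L^2(x,A\HH^\circ)$. The orthogonal projection $\Pi^\circ$ onto $\HH^\circ$ replaces each label by $\E[\psi_v\mid x]$. Since $\E[T_N\mid\xi^0,\dots,\xi^P]=(\Pi^\circ T)_N$, every weak limit $u$ of a rule $F$ satisfies
\begin{equation}\label{eq:lsc}
\|u-x\|^2\le\err(F),\qquad\|u-\Pi^\circ u\|^2\le\var(F).
\end{equation}
The next lemma shows that the part of a self-consistent space that has forgotten the cue must sustain itself without the cue.

\begin{Lemma}\label{lem:att}
Let $\VV$ be self-consistent, $\VV^\circ=\VV\cap\HH^\circ$ and $\gamma^\circ=\gamma(\VV^\circ)$. Then $\alpha\gamma^\circ\le\Psi_0(\gamma^\circ)$. If $u_k\in\VV$ and $\|u_k-\Pi^\circ u_k\|\to0$, then $\liminf_k\|u_k-x\|^2\ge e_0(\gamma^\circ)$.
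\end{Lemma}

\begin{proof}
Let $u\in\VV^\circ$. Its $n$-th chaos kernel depends on $\omega$ only through $x$, and it lies in $\VV^{\otimes n}\cap(\HH^\circ)^{\otimes n}=(\VV^\circ)^{\otimes n}$. So $u=f(x,Y_{\VV^\circ})$ for some $f$. But $u$ is also a function of $(\tau,Y_\VV)$. Given these variables, both values of $x$ have positive probability, because $m<1$ and $\gamma(\VV)<\infty$. Hence $f(1,Y_{\VV^\circ})=f(-1,Y_{\VV^\circ})$ almost surely, and $\VV^\circ\subset L^2(Y_{\VV^\circ})$.

Lemma~\ref{lem:step} and \eqref{eq:rec} now give the first claim, and also $\|u-x\|^2\ge e_0(\gamma^\circ)$. Any bounded subsequence of $(u_k)$ has a weak limit point in $\VV^\circ$, so the second claim follows from lower semicontinuity of the norm.
\end{proof}

We turn to the dynamics that reaches these bounds. Choose a schedule $m_t\in\{m,0\}$, where $m_t=0$ means that the cue is switched off at time $t$. Start from $h^0=w^{-1}=0$ and $\kappa_0=0$, put $\kappa_{t+1}=\Psi_{m_t}(\kappa_t)/\alpha$, and iterate
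\begin{equation}\label{eq:dyn}
\begin{aligned}
\hat x^t&=\tanh(h^t+\sigma\artanh m_t),&\qquad u^t&=(1+\kappa_t)\hat x^t-h^t,\\
w^t&=u^t+\frac{\kappa_{t+1}}{1+\kappa_t}\,w^{t-1},& h^{t+1}&=\frac{Jw^t}{\alpha N}-u^t .
\end{aligned}
\end{equation}
This is a pairwise circuit with output $\hat x^t$.

\begin{Proposition}\label{prop:dyn}
We have $\|\hat x^t-\xi^0\|_N^2\to e_{m_t}(\kappa_t)$ as $N\to\infty$. Suppose that $\gamma^\dagger>0$ and $\gamma_\infty<\infty$, and that the cue is on before a sufficiently large time $t_0$ and off afterwards. Then $\kappa_t\to\gamma^\dagger$ and $\var(\hat x^t)\to0$ as $t\to\infty$.
\end{Proposition}

\begin{proof}
By Proposition~\ref{prop:circuit} we may compute in $\HH$. With $u^{-1}=0$, we show by induction that
\[
h^t=\kappa_tx+\frac{Au^{t-1}}{\sqrt\alpha},\qquad
\|u^{t-1}\|^2=\E[xw^{t-1}]=\alpha\kappa_t,\qquad
(\sqrt\alpha+A^*)w^{t-1}=\sqrt\alpha\,u^{t-1}.
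\]
Assume this at time $t$, and put $d=1-(1+\kappa_t)e_{m_t}(\kappa_t)=\alpha\kappa_{t+1}/(1+\kappa_t)$. Then $\hat x^t$ is a conditional mean of $x$, with error $e_{m_t}(\kappa_t)$. Hence $\E[xu^t]=d$, and the computation in Lemma~\ref{lem:step} gives $\|u^t\|^2=\alpha\kappa_{t+1}$. Gaussian integration by parts gives $A^*u^t=-d\,u^{t-1}/\sqrt\alpha$. Since $w^t=u^t+(d/\alpha)w^{t-1}$, we obtain $(\sqrt\alpha+A^*)w^t=\sqrt\alpha\,u^t$ and $\E[xw^t]=\alpha\kappa_{t+1}$. The definition of $\JJ$ gives the formula for $h^{t+1}$.

For the second claim, note that $\Psi_0(\gamma_\infty)<\Psi_m(\gamma_\infty)=\alpha\gamma_\infty$. So $\gamma^\dagger<\gamma_\infty$, we have $\Psi_0(\gamma^\dagger)=\alpha\gamma^\dagger$, and $\Psi_0(\gamma)<\alpha\gamma$ on $(\gamma^\dagger,\gamma_\infty]$. In particular $\Psi_0'(\gamma^\dagger)\le\alpha$. If $\gamma_{t_0}>\gamma^\dagger$, then $\kappa_t$ decreases to $\gamma^\dagger$ after time $t_0$.

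Run \eqref{eq:dyn} on two conditionally independent cues. Proposition~\ref{prop:circuit} still applies, with both cues included in $\tau$. Let $\rho_t$ be the correlation of the Gaussian parts of the two fields. By Mehler's formula $\rho_t\ge0$, and for $t\ge t_0$ we have $\rho_{t+1}=R_{\kappa_t}(\rho_t)$, where
\[
R_\kappa(\rho)=\frac{\E[\varphi_\kappa(\kappa+\sqrt\kappa\,z)\,\varphi_\kappa(\kappa+\sqrt\kappa\,z')]}{\Psi_0(\kappa)},\qquad\varphi_\kappa(h)=(1+\kappa)\tanh h-h,
\]
and $z,z'$ are standard Gaussians with correlation $\rho$.

The function $R_\kappa$ is a power series with nonnegative coefficients. It is strictly convex on $[0,1]$, since $\varphi_\kappa$ is not affine. Moreover $R_\kappa(1)=1$, and $R'_\kappa(1)=\kappa\Psi_0'(\kappa)/\Psi_0(\kappa)$ by \eqref{eq:psi}. At $\kappa=\gamma^\dagger$ this slope is at most $1$, so $R_{\gamma^\dagger}(\rho)>\rho$ on $[0,1)$. By monotonicity and continuity, $\rho_*=\liminf\rho_t$ satisfies $\rho_*\ge R_{\gamma^\dagger}(\rho_*)$. Therefore $\rho_t\to1$. Finally, $\var(\hat x^t)$ is half the limiting squared distance between the two outputs, so it tends to $0$.
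\end{proof}

We now have matching bounds for both optimal errors.

\begin{Theorem}\label{thm:recall}
Let $\alpha>0$ and $m\in(0,1)$. Every recall rule of order $D$ has $\err(F)\ge e_m(\gamma_D)$, which is the error of the pairwise dynamics \eqref{eq:dyn} after $D$ steps with the cue on. Moreover
\[
\mathcal E(\alpha,m)=e_m(\gamma_\infty),\qquad\mathcal E^{\rm att}(\alpha,m)=e_0(\gamma^\dagger).
\]
In particular, rules of finite order achieve attractor retrieval from cues of quality $m$ if and only if $\gamma^\dagger>0$.
\end{Theorem}

\begin{proof}
Proposition~\ref{prop:meas}, Lemma~\ref{lem:step} and \eqref{eq:rec} give $\alpha\gamma(\LL_D)\le\Psi_m(\gamma(\LL_{D-1}))$. As $\Psi_m$ is increasing, $\gamma(\LL_{D-1})\le\gamma_D$. A rule of order $D$ with finite error has a weak limit in $\LL_D$, by Proposition~\ref{prop:constraint}. Lemma~\ref{lem:step} and \eqref{eq:lsc} then give $\err(F)\ge e_m(\gamma_D)$. Together with Propositions~\ref{prop:circuit} and~\ref{prop:dyn}, this proves the formula for $\mathcal E$.

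Suppose $\gamma_\infty=\infty$. Then $\alpha\le1$, because $\Psi_m(\gamma)<1+\gamma$, and so $\gamma^\dagger=\infty$ by \eqref{eq:psi}. Since $\var(F)\le\err(F)$, we get $\mathcal E^{\rm att}=0$, as claimed.

Suppose $\gamma_\infty<\infty$, and let $\VV$ be the closure of the increasing union of the $\LL_D$. The functional $\lambda$ extends to $\VV$ by continuity, with $\gamma(\VV)\le\gamma_\infty$. Identity \eqref{eq:rec} extends too, because $A^*\LL_D\subset\LL_{D-1}$. So $\VV$ is self-consistent. In Lemma~\ref{lem:att} we have $\gamma^\circ\le\gamma_\infty$ and $\alpha\gamma^\circ\le\Psi_0(\gamma^\circ)$, hence $\gamma^\circ\le\gamma^\dagger$. With \eqref{eq:lsc} this gives $\mathcal E^{\rm att}\ge e_0(\gamma^\dagger)$. The reverse inequality follows from Propositions~\ref{prop:circuit} and~\ref{prop:dyn} if $\gamma^\dagger>0$, and from the rule $F=0$ if $\gamma^\dagger=0$.
\end{proof}

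\begin{Theorem}\label{thm:capacity}
(i) There is an $m<1$ with $\mathcal E(\alpha,m)=0$ if and only if $\alpha\le1$.

(ii) There is an $m<1$ with $\mathcal E^{\rm att}(\alpha,m)<1$ if and only if $\alpha\le\alpha^*$.

Both statements remain true if the infima in Definition~\ref{def:rule} are taken over all rules of order at most $N^{1/40}$.
\end{Theorem}

\begin{proof}
By \eqref{eq:psi}, $\Psi_m(\gamma)\to1+\gamma$ uniformly on $[0,\infty)$ as $m\to1$. If $\alpha\le1$, it follows that $\gamma_\infty=\infty$ for $m$ close to $1$.

If $\alpha\le\alpha^*$, choose $\gamma'>0$ with $\Psi_0(\gamma')\ge\alpha\gamma'$. Then $1+\gamma>\alpha\gamma$ on $[0,\gamma']$. For $m$ close to $1$ we get $\gamma_\infty>\gamma'$, and hence $\gamma^\dagger\ge\gamma'$. Theorem~\ref{thm:recall} gives the two positive statements, with rules of finite order.

Conversely, let $\alpha>1$ and allow order $N^{1/40}$. By Propositions~\ref{prop:constraint} and~\ref{prop:meas}, all weak limits lie in the self-consistent space $\LL_\infty$. Since $\gamma(\LL_\infty)\le\|s\|^2=1/(\alpha-1)$, every such rule has
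\[
\err(F)\ge e_m\Big(\frac1{\alpha-1}\Big)>0 .
\]
If $\alpha>\alpha^*$, the inequality $\alpha\gamma^\circ\le\Psi_0(\gamma^\circ)$ forces $\gamma^\circ=0$. By Lemma~\ref{lem:att} and \eqref{eq:lsc}, the optimal attractor error is then $e_0(0)=1$.
\end{proof}

\section{Stability of the patterns under a general cost function}\label{sec:stab}

We now consider the energy landscape itself, without choosing a dynamics. Stability depends on the \emph{sign} of a polynomial, so second moments are no longer enough. In this section $D$ is fixed and
\[
\Gamma_D=\alpha^{-1}+\dots+\alpha^{-D}.
\]
We use two published results.
\begin{itemize}
\item \emph{Invariance} \cite{MOO}. Let $Q$ have bounded degree and bounded second moment, and be multilinear in independent blocks of centred orthonormal variables. Suppose that the blocks are uniformly hypercontractive and that each has influence at most $\delta$. Replacing the variables by independent standard Gaussians changes $\E\varphi(Q)$ by $O(\sqrt\delta)$, for any $\varphi$ with bounded third derivative.
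\item \emph{Anti-concentration} \cite{CW}. A nonzero Gaussian polynomial $Q$ of degree at most $D$ satisfies $\mathbb P(|Q|\le\varepsilon\|Q\|)\le KD\varepsilon^{1/D}$.
\end{itemize}

\begin{Lemma}\label{lem:law}
If $f=f_N$ has degree at most $D$ and $\|\tilde f\|$ is bounded, then $\E\varphi(f(W))-\E\varphi(\tilde f)\to0$ for every smooth $\varphi$ with bounded derivatives.
\end{Lemma}

\begin{proof}
Let $|S|\ge4$, and consider a monomial of $C_S(\theta(c))$ with $n$ edges and $l$ vertices outside $S$. Lemma~\ref{lem:ising}(b) gives $2n\ge4+4l$, so $n-l\ge2$. For given $S$ there are $O(N^l)$ such monomials with $n\le D$. Their coefficients do not depend on $N$, and each monomial determines $S$. Also $\sum_{e_1,\dots,e_n}\|\nabla_{e_1}\cdots\nabla_{e_n}\tilde f\|^2\le D^n\|\tilde f\|^2$. By Cauchy--Schwarz,
\[
P\sum_{|S|\ge4}\big\|\widetilde{C_Sf}\big\|^2\le\frac KN\,\|\tilde f\|^2 .
\]
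The coefficients \eqref{eq:fourier} vanish if some $|S_a|$ is odd. Those with exactly $j\ge1$ sets of size at least $4$ have total squared weight at most
\[
P^j\sum_{|S_1|,\dots,|S_j|\ge4}\big\|(C_{S_1}\cdots C_{S_j}f)^{\sim}\big\|^2\le(K/N)^j\,\|\tilde f\|^2 .
\]
So, up to $o(1)$ in $L^2$, $f(W)$ is multilinear in the $P$ blocks $(\xi^\mu_e)_e$.

These blocks are orthonormal. They are uniformly hypercontractive, being quadratic in independent signs. By symmetry each has influence $O(1/P)$. Invariance lets us replace them by Gaussians $Z_e^\mu$. Condition the resulting polynomial on $Z_e=P^{-1/2}\sum_\mu Z^\mu_e$. This gives $\tilde f$, up to a factor $1+O(1/P)$ in each degree, and it changes the squared norm by $O(1/P)$. The two polynomials are therefore $o(1)$ apart in $L^2$.
\end{proof}

\begin{Theorem}\label{thm:stab}
Let $\alpha>0$ and $D\ge1$. The supremum, over all Hebbian cost functions of order $D$, of the expected fraction of stable neurons converges to $\Phi(\sqrt{\Gamma_D})$ as $N\to\infty$. The limit is attained by the two-body cost function
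\[
H=-\tfrac12\,\sigma^{\mathsf T}q_D(J/N)\,\sigma,\qquad
q_D(t)=\sum_{k=1}^D(-1)^{k-1}\alpha^{-k/2}\,U_k\Big(\frac{t-1-\alpha}{2\sqrt\alpha}\Big),
\]
where the $U_k$ are the Chebyshev polynomials of the second kind.
\end{Theorem}

\begin{proof}
\emph{Upper bound.} For each $N$ fix arbitrarily a cost function, a neuron $i$ and the values $(x_j)_{j\ne i}$. Consider the energy with neuron $i$ equal to $-1$ minus the energy with neuron $i$ equal to $+1$, the other neurons being set to $x_j$. As a polynomial in $W$ this difference is $f_{x_i}$, where $f_t=e^{t\mathcal D_i}f_0$ and $f_0$ does not depend on $x_i$. The neuron is stable with probability
\begin{equation}\label{eq:stable}
\tfrac12\,\mathbb P(f_1>0)+\tfrac12\,\mathbb P(f_{-1}<0).
\end{equation}

Let $\mathsf g$ be the part of $\mathsf a_i$ in \eqref{eq:walks} made of self-avoiding walks of length at most $D$. Use \eqref{eq:b}, and \eqref{eq:count} with $|T|=0$ and $p=1$. They show that, on polynomials of degree at most $D$, the operator $\mathsf g$ is bounded and differs from the image of $\mathcal D_i$ by $o(1)$ in norm. If $f_0=0$, the probability \eqref{eq:stable} vanishes. Otherwise $\tilde f_0\ne0$, since its terms of top degree are proportional to those of $f_0$, and we normalize $\|\tilde f_0\|=1$. Then $\|\tilde f_t\|$ is bounded above and away from $0$ for $|t|\le1$.

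Let $g$ be obtained from $\mathsf g$ by replacing each $\nabla_e$ with $Z_e$. Its law does not depend on $x$, as changes of sign of the $Z_e$ show. It is the Gaussian version of the combination of paths $\sum_{k=1}^D(-1)^{k-1}\alpha^{-k/2}A^kx$. By Lemma~\ref{lem:trees} and invariance, applied as in Lemma~\ref{lem:law}, $g$ converges in law to $\mathcal N(0,\Gamma_D)$, and its second moment is bounded.

Take a smooth $\varphi:\mathbb R\to[0,1]$ with bounded derivatives, and let $p_N(t)=\E\varphi(\tilde f_t)$. We claim that, uniformly for $|t|\le1$,
\begin{equation}\label{eq:stein}
p_N'(t)=\E[\varphi'(\tilde f_t)\,\mathsf g\tilde f_t]+o(1)=\E[g\,\varphi(\tilde f_t)]+o(1).
\end{equation}
Gaussian integration by parts gives $\E[g\,\varphi(\tilde f_t)]=\E[\mathsf g(\varphi(\tilde f_t))]$. In the chain rule for a path of length $k$, the term in which all derivatives fall on one copy of $\tilde f_t$ gives the middle expression in \eqref{eq:stein}.

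Every other term splits the edges of the path into two nonempty groups. It is a bounded function times entries of two tensors $B,B'$, each a tensor product of derivatives of $\tilde f_t$. The two groups share a vertex other than $i$. By Cauchy--Schwarz, the sum over paths is at most $KN^{(k-1)/2}|B|\,|B'|$, where $|\cdot|$ is the Euclidean norm. These norms have bounded moments by hypercontractivity. The prefactor $P^{-k/2}$ makes the term $O(N^{-1/2})$, which proves \eqref{eq:stein}.

The functions $p_N$ are therefore uniformly Lipschitz. For a given mean, $\E[g\varphi]$ is largest when $\varphi$ is the indicator of an upper tail of $g$. So every subsequential limit $p$ satisfies $p'\le\sqrt{\Gamma_D}\,\Phi'(\Phi^{-1}(p))$. Thus $\Phi^{-1}(p)$ increases at rate at most $\sqrt{\Gamma_D}$, and
\[
p(1)-p(-1)\le2\Phi(\sqrt{\Gamma_D})-1 .
\]
Let $\varphi$ approach the indicator of $(0,\infty)$. By Lemma~\ref{lem:law} and anti-concentration, \eqref{eq:stable} is at most $\Phi(\sqrt{\Gamma_D})+o(1)$. Our choices were arbitrary, so this bound is uniform and can be averaged over $i$ and $(x_j)_{j\ne i}$.

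\emph{Attainment.} On the span of the $A^kx$ we have $\JJ=1+\alpha+\sqrt\alpha(A+A^*)$. The Chebyshev recurrence gives
\[
q_D(\JJ)x=\sum_{k=1}^D(-1)^{k-1}\alpha^{-k/2}A^kx,
\]
a centred Gaussian of variance $\Gamma_D$ independent of $x$.

By the usual moment method, each diagonal entry of $q_D(J/N)$ converges in probability to $\int q_D\,d\nu$. Here $\nu$ is the Marchenko--Pastur law of mean $\alpha$, for which $t\,\nu(dt)/\alpha$ is the semicircle law with centre $1+\alpha$ and radius $2\sqrt\alpha$. Let $a_k$ be the $\nu$-integral of the $k$-th rescaled Chebyshev polynomial. Then $a_0=1$ and $a_1=-\alpha^{-1/2}$. Orthogonality for the semicircle law gives $\sqrt\alpha(a_{k+1}+a_{k-1})+(1+\alpha)a_k=0$ for $k\ge1$. Hence $a_k=(-\alpha^{-1/2})^k$ and $\int q_D\,d\nu=-\Gamma_D$.

By Lemma~\ref{lem:trees}, the aligned local field $x_i\sum_{j\ne i}q_D(J/N)_{ij}x_j$ converges in law to $\mathcal N(\Gamma_D,\Gamma_D)$. It is positive with limiting probability $\Phi(\sqrt{\Gamma_D})$.
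\end{proof}

\section{Conclusions and outlooks}\label{sec:end}

Products of Hebbian couplings can improve storage considerably, as the relativistic proposal anticipated. In the classes studied here, however, the whole gain is available from pairwise operations. The optimal cost function of each order is two-body, and the optimal recall needs only products of $J$ with vectors and single-neuron nonlinearities.

The relativistic cost function itself is an increasing function of the classical one. It has the same stable neurons, so their expected fraction tends to $\Phi(\alpha^{-1/2})$, the value for $D=1$. For $\alpha\le1$ the optimal fraction tends to $1$ as the order grows. For $\alpha>1$ no finite order reaches $\Phi((\alpha-1)^{-1/2})$. In the window $1<\alpha\le\alpha^*$, attractors correlated with the patterns exist but necessarily contain errors.

Several questions remain open. We proved the capacities up to order $N^{1/40}$, an exponent that we did not optimize, but the exact basins and the stability theorem only for bounded order. Nothing is claimed for decoders of higher degree, or for dynamics run for times that diverge with $N$. It would also be natural to find the analogue of $\alpha^*$ for the diluted patterns of multitasking networks, the extension proposed at the end of \cite{ABN}.

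\section*{Appendix A: power counting for trees}

\begin{proof}[Proof of Lemma~\ref{lem:trees}]
Subdivide each edge of a tree by a pattern vertex, so that each new edge stands for one factor $\xi_j^\mu$. Products of tree sums, and their images under $W/N$, split according to which indices coincide. Each part is an injective sum over a connected bipartite multigraph with a fixed root and bounded labels. If it has $n$ edges, counted with multiplicity, its prefactor is of order $N^{-n/2}$.

Call a vertex other than the root \emph{idle} if all its edges have even multiplicity. Suppose that there are $a$ vertices other than the root, $b$ of them idle. In the second moment given $(\omega_j)_j$, two embeddings contribute only if their sets of odd edges coincide. This moment is therefore $O(N^{a+b-n})$.

Choose a spanning tree. The edge from a vertex to its parent has multiplicity at least $1$, and at least $2$ if the vertex is idle. Hence $a+b\le n$, and hypercontractivity bounds all moments. A vector built with $J/N=W/N+xx^{\mathsf T}/N$ is a finite sum of products of such sums and of their averages over the root. This proves the moment bounds. The identity $\E T_{N,i}=\E T$ is immediate.

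A part survives in the limit only if $a+b=n$. In that case the multigraph is a tree with single and double edges, and every edge below a double edge is double. By the law of large numbers, summing over the idle vertices replaces their labels by their means.

In a product $T_NT'_N$, the surviving coincidences match some whole branches at the root of $T$ isomorphically with whole branches of $T'$. Each matched pair contributes its scalar product. This is Wick's formula for $TT'$.

The diagonal of $J/N$ contributes $\alpha T$. The rank-one part contributes $\E[xT]\,x$, since $N^{-1}\sum_jx_jT_{N,j}$ has variance $O(1/N)$. It remains to consider
\[
N^{-1}\sum_{j\ne i}\sum_{\mu=1}^P\xi_i^\mu\xi_j^\mu\,T_{N,j}.
\]
If neither $\mu$ nor $i$ occurs in the tree, we obtain $\sqrt\alpha\,AT$. Any other coincidence creates a cycle, unless $\mu$ is a child of $j$ and $i$ is either outside the tree or the child of $\mu$. In these two cases the edge $j\mu$ is double, so $j$ must be idle and can have no other branch. The first case gives $AA^*T$ and the second gives $\sqrt\alpha\,A^*T$. The five contributions add up to $\JJ T$.
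\end{proof}

\section*{Appendix B: the inverse Ising expansion}

\begin{proof}[Proof of Lemma~\ref{lem:ising}]
The parities follow by flipping one spin. Put $C=I+c$ and
\[
\Omega(c)=\ln\E\exp\sum_e\theta_e\xi_e-\sum_e\theta_ec_e-\tfrac12\ln\det C,\qquad\theta=\theta(c).
\]
Then $\partial\Omega/\partial c_e=-\theta_e-(C^{-1})_e=-\Sigma_e$.

Fix a neuron $k$. Let $c_k$ and $\theta_k$ be the vectors of correlations and couplings at $k$, and let $C_{(k)}$ be $C$ without its $k$-th row and column. Under the Ising measure, the conditional mean of $\xi_k$ is $\tanh(\theta_k\cdot\xi)$. So $c_k=C_{(k)}\theta_k+O(|\theta_k|^3)$, that is,
\[
\theta_k=C_{(k)}^{-1}c_k+O(|c_k|^3).
\]
By the Schur complement formula, the off-diagonal part of the $k$-th column of $-C^{-1}$ has the same expansion. Thus $\Sigma_{kj}=O(|c_k|^3)$ for all $j$. Every monomial of $\Omega$ that contains $k$ therefore has degree at least $4$ at $k$. Differentiating $\Omega$ gives the degree bounds in (a).

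For (b), let $k\notin S$ and sum over $\xi_k$. This adds $\ln\cosh(\theta_k\cdot\xi)$ to the exponent. Up to $O(|c_k|^4)$, the other spins follow a pairwise Ising model with couplings $\theta_{jl}+\theta_{kj}\theta_{kl}$. Near $0$, the pair correlations of such a model determine it analytically. Hence $C_S$ is a function of $C_{(k)}$ plus $O(|c_k|^4)$, which proves (b).

Finally, a monomial of $\Sigma_{ij}$ with $n$ edges involves at most $n$ neurons, and its coefficient can be computed in the system made of these neurons alone. For complex $\theta$ with $\|\theta\|_\infty\le r$ and $n^2r$ small, the Jacobian of $\theta\mapsto c$ differs from the identity by $O(n^2r)$ in each entry. For $r=1/(Kn^4)$ with $K$ large, the difference has norm at most $1/2$ on $\ell^\infty$. By the contraction principle, $\theta(c)$ is analytic and bounded by $r$ on the polydisc of radius $r/2$. There $|\Sigma_{ij}|\le1$, and Cauchy's estimate bounds the coefficient by $(2/r)^n$.
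\end{proof}

\end{document}
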